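\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,array,xspace,hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\KR}{\textsc{KnapReduce}\xspace}
\newcommand{\KM}{\textsc{KnapMerge}\xspace}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\best}{best}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}
\title{Mergeable Representative Subset Selection over Sliding Windows:\\ Nearly Tight Size--Quality Trade-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Representative subset selection (RSS) over a sliding window of size $W$ is modeled as maximizing a monotone submodular function under $d$ knapsack constraints (SMDK). Wang, Li, and Tan approximate it within a factor $O(d)$ in memory independent of $W$, provided that one processor reads the stream in order. Stream engines and distributed systems need more: summaries of separate parts of the data that can be \emph{merged}. We determine the cost of this requirement almost exactly. Let every cost be at least $1/k$, so that the best single element already gives factor $k$. We propose a deterministic mergeable summary, \KM. For any integer $r\ge1$, it has factor $O(k^{1-1/r}d^{1/r})$ and stores $O(rk^2W^{1/r}\log(k\theta))$ elements, where $\theta$ bounds the spread of singleton utilities. Furthermore, we prove nearly matching lower bounds, which hold for arbitrary randomized encodings and already for unweighted maximum coverage. For fixed $r\ge2$ and $d\le k$, summaries of $W^{1/(r-1)}/\poly(k)$ bits have factor $\Omega(k^{1-1/r}\max\{1,d/\log W\}^{1/r})$. For fixed $k$ and $\varepsilon>0$, factor $(1-\varepsilon)k$ requires $W^{\Omega(1)}$ bits. Thus, in the worst case, no mergeable summary of subpolynomial size improves on keeping one element. The best previous lower bound was about $\sqrt{k}$.
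\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to make sense of a large data stream is to keep a few elements that stand for the rest. This task is called \emph{representative subset selection} (RSS). The quality of a subset is usually measured by a monotone submodular function~\cite{BMKK14}. Wang, Li, and Tan~\cite{WLT17} formulated dynamic RSS as submodular maximization under $d$ knapsack constraints (SMDK) over the $W$ most recent elements. Their \textsc{KnapWindowPlus} framework (KW$^+$) loses a factor $O(d)$ against the optimum, and its memory does not depend on $W$.

KW$^+$ and the related algorithms in~\cite{CNZ16,ELVZ17} are sequential. They start an append-only algorithm at several \emph{checkpoints} and feed each new element to every running instance. They never combine the summaries of two substreams. Much of stream processing, however, is built on that operation. Engines cut a window into panes and combine partial aggregates along a tree~\cite{LMTPT05,THSW15}, and distributed systems summarize data where it is produced. These designs call for \emph{mergeable summaries}~\cite{ACHPWY13}, whose size and quality guarantees survive any sequence of merges. Such summaries exist for heavy hitters and quantiles.

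For RSS, the picture has been incomplete. If at most $k$ elements can be selected, the best single element loses a factor of at most $k$, and it is trivial to maintain under merges. One round of merging is known to lose about $\sqrt{k}$~\cite{IMMM14,AK18}. To the best of our knowledge, it was not known whether further merges make the loss grow, whether a small summary can beat the trivial factor, or what a larger summary can buy.

In this paper, we answer these questions. First, we devise the \KM framework. It compresses each element at most $r$ times and has factor
\[
O\big(k^{1-1/r}\,d^{1/r}\big)
\]
with summaries of about $W^{1/r}$ elements. The factor moves geometrically from $d$, the factor of KW$^+$, to the trivial factor $k$. Then, we show that this degradation cannot be avoided. We construct set systems in which the useful items are concealed among different useless items at each level of a merge tree. One construction gives all of our lower bounds.

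Our main contributions are as follows.
\begin{itemize}
\item We propose \KM, a deterministic polynomial-time mergeable summary for monotone SMDK over sliding windows. If all costs are at least $1/k$ and all nonzero singleton utilities lie in $[1,\theta]$, it achieves the factor above with $O(rk^2W^{1/r}\log(k\theta))$ elements (Theorem~\ref{thm:upper}).
\item For fixed $r\ge2$ and $d\le k$, we prove that summaries of up to $W^{1/(r-1)}/\poly(k)$ bits cannot do substantially better. The bounds match within a constant for fixed $d$, and within $O(\log^{1/r}W)$ in general (Theorems~\ref{thm:card} and~\ref{thm:knap}). Hence the optimal exponent of $k$ is a staircase that drops at sizes $\ldots,W^{1/4},W^{1/3},W^{1/2}$.
\item We prove that, for fixed $k$ and $\varepsilon>0$, factor $(1-\varepsilon)k$ needs $W^{\Omega(1)}$ bits. More generally, for one knapsack, $\theta\le\poly(W)$, and $2\le g\le k$, factor $k/g$ takes size $W^{\Theta(\log g/\log k)}$, up to $\poly(k,\log W)$ factors (Corollary~\ref{cor:main}).
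\item We extend the lower bounds to linear sketches and to streaming algorithms whose output distribution does not depend on the arrival order (Section~\ref{subsec:discussion}).
\end{itemize}
The lower bounds count bits and allow unlimited computation. They hold for explicit maximum coverage instances, even if only the optimal value is to be estimated.

The paper is organized as follows. Section~\ref{sec:def} defines the problem, and Section~\ref{sec:app} describes two applications. Section~\ref{sec:upper} presents \KM, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:def}

In this section, we recall SMDK over sliding windows from~\cite{WLT17}. We then define mergeable summaries and explain what makes them difficult.

\textbf{SMDK over Sliding Windows.}
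The stream is $\langle v_1,v_2,\ldots\rangle$, and $v_t$ carries the timestamp $t$. The window at time $t$ consists of the elements with timestamps in $[t-W+1,t]$. The utility function $f$ is monotone and submodular, with $f(\emptyset)=0$. Every $f(\{v\})$ is either $0$ or in $[1,\theta]$. We write $\Delta_f(S|T)=f(S\cup T)-f(T)$. Monotonicity and submodularity give
\begin{equation}\label{eq:basic}
\Delta_f(S|T)\le\sum_{v\in S}\Delta_f(v|T),\qquad
\Delta_f(S|T)\le\Delta_f(S|R)+\Delta_f(R|T).
\end{equation}
The second inequality holds because $\Delta_f(S|T)\le\Delta_f(S\cup R|T)=\Delta_f(S|R\cup T)+\Delta_f(R|T)$.

Each element has $d$ costs $c_1(v),\ldots,c_d(v)\in[1/k,1]$, where $k\ge2$ is an integer. A set is \emph{feasible} if its total cost in each knapsack is at most $1$. When all costs equal $1/k$, this is the \emph{cardinality constraint} with budget $k$. Let $c(v)=\max_jc_j(v)$ and $c(S)=\sum_{v\in S}c(v)$. Every set with $c(S)\le1$ is feasible, and every feasible set has $|S|\le k$ and $c(S)\le d$. SMDK asks for a feasible subset of the window with maximum utility. The parameters $k$, $\theta$, and $W$ are known in advance.

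\textbf{Mergeable Summaries.}
A \emph{scheme} has three operations. \textsc{Create} turns one element into a summary, \textsc{Merge} turns two summaries into one, and \textsc{Query} extracts a solution from a summary and a start time $y$. A \emph{merge tree} for a set $D$ of elements is any binary tree whose leaves are the elements of $D$. We apply \textsc{Create} at the leaves and \textsc{Merge} at the inner nodes. An element is \emph{active} for $y$ if its timestamp is at least $y$.

\begin{definition}[Factor \& Size]\label{def:scheme}
A scheme for $n\ge2$ elements has \emph{factor} $\rho\ge1$ if the following holds for every $D$ with $|D|\le n$, every merge tree for $D$, and every $y$. With probability at least $2/3$, \textsc{Query} applied at the root returns a feasible set of active elements with utility at least $\OPT/\rho$. Here $\OPT$ is the optimal utility over the active elements of $D$. The \emph{size} of the scheme is the size of its largest summary.
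\end{definition}

If the stream is cut into epochs of $W$ elements, each window lies within two epochs. So a scheme for $n=2W$ elements suffices for sliding windows, and a scheme for $n=W$ elements is necessary. We state the theorems in terms of $n$.

Our algorithm evaluates $f$ only on elements that it stores, and we measure its size in elements. Our lower bounds concern \emph{maximum coverage}, where each element is a subset of a universe of $m$ \emph{items} and $f(S)$ is the size of the union. There, a summary is any bit string, the three operations are arbitrary functions that may share random bits, and \textsc{Query} lists the selected subsets.

\begin{example}\label{ex:one}
The known $\sqrt{k}$ barrier~\cite{IMMM14} has the following intuition. Take a common set $C$ with $Q-1$ units of items and disjoint private sets $P_1,\ldots,P_k$ with one unit each. Part $i$ of the data contains $P_i$ and many decoys, each a random $1/Q$ fraction of $C\cup P_i$. Within part $i$, the set $P_i$ looks like a decoy, so a small summary loses it. Any $k$ decoys cover at most about $Q+k/Q$ units, while the private sets cover $k$. The gap is largest at $Q=\sqrt{k}$. A sequential algorithm is not fooled, since it learns $C$ from the earlier parts.
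\end{example}

\textbf{Challenges of Repeated Merging.}
In Example~\ref{ex:one}, making the decoys cover less of $P_i$ requires a larger $C$, which gives the algorithm more to cover. A stronger lower bound must break this link. An algorithm faces a different difficulty. An element may be discarded because a stored set makes it redundant, and that set may be discarded at a later merge. The losses along such chains must be controlled for all start times at once. Table~\ref{tbl:notation} lists the main notation.

\begin{table}[t]
\centering
\caption{Frequently used notation}\label{tbl:notation}
\begin{tabular}{|c|m{4.9in}|}
\hline
\textbf{Notation}&\textbf{Description}\\\hline
$W,n,y$&The window size, the maximum number of elements summarized, and the start time of a query.\\\hline
$d,k,\theta$&The number of knapsacks, the inverse of the minimum cost, and the bound on singleton utilities.\\\hline
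$c(v),\pi_\tau(S)$&The largest cost of $v$, and the surplus $f(S)-\tau c(S)$ of $S$ at price $\tau$.\\\hline
$r,h,B$&The number of levels in the algorithm, the number of levels in a hard instance, and the fan-in of a level.\\\hline
$\rho,s$&The factor of a scheme and its size in bits.\\\hline
\end{tabular}
\end{table}

\section{Applications}\label{sec:app}

In this section, we describe two settings in which RSS needs merges.

\subsection{Pane-Based Window Aggregation}
A window often advances by a batch of elements at a time~\cite{WLT17}. A general-purpose engine can summarize each batch once and keep a balanced tree of partial aggregates over the batches~\cite{LMTPT05,THSW15}. The user supplies only the operations of Definition~\ref{def:scheme}, and \KM can be supplied in this way. Our lower bounds already hold for the complete binary tree over the arrival order.

\subsection{Distributed Social Stream Summarization}
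Social posts are collected at many sites, and their timestamps interleave. A global summary of recent posts is formed by combining local ones. The objective used in~\cite{WLT17} rewards the words contained in the selected posts. With fixed word weights it is monotone and submodular, so \KM applies. With equal weights and no word repeated within a post it is maximum coverage, so our lower bounds apply.

\section{The KnapMerge Framework}\label{sec:upper}

In this section, we propose \KM. It follows the merge-and-reduce pattern~\cite{BS80}: a summary holds small families of candidate solutions on $r$ levels, and a full level is compressed into the next one. Section~\ref{subsec:kr} presents the compression step, Section~\ref{subsec:km} presents the scheme, and Section~\ref{subsec:upper} analyzes both.

\subsection{The KnapReduce Algorithm}\label{subsec:kr}

A \emph{bundle} is a family $\F$ of nonempty sets $S$ with $c(S)\le1$. Let $\F_y$ consist of $\emptyset$ and of those sets in $\F$ whose elements are all active for $y$. Let $\best_y(\F)=\max_{S\in\F_y}f(S)$. The set of \emph{prices} is
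\[
\Phi=\{2^i : i\in\mathbb{Z},\ 2\le2^i\le4k^2\theta\},
\]
and the \emph{surplus} of $S$ at price $\tau$ is $\pi_\tau(S)=f(S)-\tau c(S)$.

\begin{algorithm}
\caption{\KR}\label{alg:kr}
\begin{algorithmic}[1]
\Require A bundle $\F$
\Ensure A bundle $\G$
\State $\G\gets\emptyset$
\ForAll{$\tau\in\Phi$}
  \State $T\gets\emptyset$, $U\gets\emptyset$
  \ForAll{$S\in\F$, in nonincreasing order of the smallest timestamp in $S$}
    \State $U\gets U\cup S$
    \State \textbf{if} $f(S)\ge\tau/2$ or $\pi_\tau(S)\ge\pi_\tau(T)+\tau/k$ \textbf{then} $T\gets S$\label{ln:replace}
    \While{$f(T)<\tau/2$ and some $u\in U$ has $\Delta_f(u|T)\ge2\tau c(u)$}\label{ln:while}
      \State $T\gets T\cup\{u\}$\label{ln:insert}
    \EndWhile
    \State \textbf{if} $T\ne\emptyset$ \textbf{then} $\G\gets\G\cup\{T\}$
    \State \textbf{if} $f(T)\ge\tau/2$ \textbf{then} stop the scan for $\tau$\label{ln:stop}
  \EndFor
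\EndFor
\State \Return $\G$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:kr} gives the pseudo-code of \KR. For each price, it scans the input from new to old and maintains one candidate $T$. It inserts an element whose marginal gain is large relative to its cost (Lines~\ref{ln:while}--\ref{ln:insert}), as in~\cite{BMKK14,WLT17}. The backward scan, an idea from~\cite{ELVZ17}, serves all start times together. In addition, it replaces $T$ by any input set with a noticeably larger surplus (Line~\ref{ln:replace}). This rule will make the losses of successive compressions telescope. The scan stops once the candidate has utility at least $\tau/2$ (Line~\ref{ln:stop}).

\subsection{The KnapMerge Algorithm}\label{subsec:km}

Fix an integer $r\ge1$ and let $B=\lceil n^{1/r}\rceil\ge2$. A summary consists of lists $L_0,\ldots,L_{r-1}$ of bundles. A bundle in $L_j$ accounts for exactly $B^j$ input elements. Algorithm~\ref{alg:km} merges two summaries in the way that two numbers are added in base $B$.

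\begin{algorithm}
\caption{\KM}\label{alg:km}
\begin{algorithmic}[1]
\Procedure{Create}{$v$}
  \State \Return the summary whose only bundle is $\{\{v\}\}$, placed in $L_0$
\EndProcedure
\Procedure{Merge}{$\sigma,\sigma'$}
  \State Concatenate the lists of $\sigma$ and $\sigma'$ level by level
  \For{$j\gets0,\ldots,r-2$}
    \While{$|L_j|\ge B$}
      \State Remove $B$ bundles from $L_j$, apply \KR to their union, and put the result in $L_{j+1}$
    \EndWhile
  \EndFor
  \State \Return $(L_0,\ldots,L_{r-1})$
\EndProcedure
\Procedure{Query}{$\sigma,y$}
  \State $\G^*\gets$ the result of \KR on the union of all bundles of $\sigma$
  \State \Return a set of maximum utility in $\G^*_y$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}\label{subsec:upper}

The analysis has three steps. Lemma~\ref{lm:reduce} describes what one compression preserves. Lemma~\ref{lm:chain} bounds the loss of one element over a chain of compressions. Theorem~\ref{thm:upper} sums this loss over an optimal solution.

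\begin{lemma}\label{lm:reduce}
The output $\G$ of \KR on $\F$ is a bundle of at most $k|\Phi|$ sets. For every $y$ and every $\tau\in\Phi$:
\begin{enumerate}
\item[(i)] if $\best_y(\F)\ge\tau/2$, then $\best_y(\G)\ge\tau/2$;
\item[(ii)] if $\best_y(\G)<\tau/2$, then there is $T\in\G_y$ such that every $S\in\F_y$ satisfies
\begin{equation}\label{eq:step}
\pi_\tau(T)\ge\pi_\tau(S)-\tau/k\qquad\text{and}\qquad\Delta_f(S|T)\le2\tau c(S).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\tau$. Call a change of $T$ \emph{final} if it results in $f(T)\ge\tau/2$. There is at most one final change. Every other change raises the surplus by at least $\tau/k$. For a replacement this is the test in Line~\ref{ln:replace}, and an insertion raises it by at least $\tau c(u)\ge\tau/k$. Before the final change, the surplus starts at $0$ and stays below $\tau/2$. Hence there are fewer than $k/2$ non-final changes, and the scan adds at most $k$ sets to $\G$.

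Just before an insertion, $\tau c(T)\le f(T)<\tau/2$. All sets scanned so far have utility below $\tau/2$, so $2\tau c(u)\le f(\{u\})<\tau/2$. Thus $c(T\cup\{u\})<1$. Replacements also keep $c(T)\le1$, so $\G$ is a bundle.

The nonempty sets of $\F_y$ form a prefix of the scan order. While this prefix is scanned, $U$ contains only active elements, so every set added to $\G$ belongs to $\G_y$. If the prefix has a set of utility at least $\tau/2$, the scan stops within the prefix after adding such a set. This proves (i).

For (ii), the scan does not stop within the prefix. Let $T$ be the candidate at the end of the prefix, or $\emptyset$ if the prefix is empty. The first inequality in~\eqref{eq:step} is clear for $S=\emptyset$. For any other $S$, it held right after Line~\ref{ln:replace} was applied to $S$, and the surplus has not decreased since. Because the loop in Line~\ref{ln:while} has ended, every $u\in U$ has $\Delta_f(u|T)<2\tau c(u)$. The second inequality follows from~\eqref{eq:basic}.
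\end{proof}

We will follow an element through its compressions and lower the price by a factor $Q$ each time. Lowering the price raises the surplus of a set in proportion to its cost. The loss in the next compression is also proportional to that cost, so the growth of the surplus pays for all the losses.

\begin{lemma}\label{lm:chain}
Let $Q\ge2$ and $\tau_j=\tau_0Q^{-j}$. Let $S_0=\{o\},S_1,\ldots,S_q$ be sets such that~\eqref{eq:step} holds with $(\tau,S,T)=(\tau_j,S_{j-1},S_j)$ for $j=1,\ldots,q$. Then
\[
\Delta_f(o|S_q)\le\frac{2}{Q-1}\big(f(S_q)+2\tau_0c(o)\big).
\]
\end{lemma}
\begin{proof}
Let $\Pi_j=\pi_{\tau_j}(S_j)$. We have $\pi_{\tau_j}(S_{j-1})=\Pi_{j-1}+(Q-1)\tau_jc(S_{j-1})$. The first inequality in~\eqref{eq:step} therefore gives
\[
(Q-1)\,\tau_jc(S_{j-1})\le\Pi_j-\Pi_{j-1}+\tau_j/k.
\]
We sum over $j$ and use $\Pi_q\le f(S_q)$, $\Pi_0\ge-\tau_0c(o)$, and $\sum_{j\ge1}\tau_j/k\le\tau_0/k\le\tau_0c(o)$. This yields
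\[
(Q-1)\sum_{j=1}^q\tau_jc(S_{j-1})\le f(S_q)+2\tau_0c(o).
\]
Finally, \eqref{eq:basic} and the second inequality in~\eqref{eq:step} give $\Delta_f(o|S_q)\le\sum_j\Delta_f(S_{j-1}|S_j)\le2\sum_j\tau_jc(S_{j-1})$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $f$ be monotone and submodular with $f(\emptyset)=0$ and nonzero singleton utilities in $[1,\theta]$, and let all costs lie in $[1/k,1]$. For every integer $r\ge1$, \KM is a deterministic scheme for $n$ elements with factor $82\,k^{1-1/r}d^{1/r}$. Its summaries hold $O(rk^2n^{1/r}\log(k\theta))$ elements.
\end{theorem}
\begin{proof}
After a merge, each of $L_0,\ldots,L_{r-2}$ has fewer than $B$ bundles, and $L_{r-1}$ has at most $n/B^{r-1}\le B$. A bundle has at most $k|\Phi|$ sets of at most $k$ elements each. This gives the size bound.

Fix a merge tree and a start time $y$. Let $O$ be an optimal solution and let $z=\best_y(\G^*)$ be the returned utility. We may assume $\OPT>0$. Then some active singleton has utility at least $1$, so repeated use of Lemma~\ref{lm:reduce}(i) with $\tau=2$ gives $z\ge1$. Let $\tau^*$ be the power of two in $(2z,4z]$. Since $z\le k\theta$, all powers of two in $[\tau^*,k\tau^*]$ belong to $\Phi$.

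Every bundle formed in the merge tree leads to $\G^*$ through a sequence of compressions. By Lemma~\ref{lm:reduce}(i), each such bundle $\G$ satisfies
\begin{equation}\label{eq:small}
\best_y(\G)<\tau^*/2.
\end{equation}
Let $x=(k/d)^{1/r}$, so that $k/x=k^{1-1/r}d^{1/r}\ge1$. We distinguish two cases.

\textbf{Case 1.} Suppose $x<2$. By~\eqref{eq:small}, every active singleton has utility below $\tau^*/2$. Hence $\OPT\le k\tau^*/2\le2kz\le4(k/x)z$.

\textbf{Case 2.} Suppose $x\ge2$. Let $Q\ge2$ be the power of two in $(x/2,x]$. Let $T^*$ be the set given by Lemma~\ref{lm:reduce}(ii) for the compression in \textsc{Query}, at price $\tau^*$.

Take $o\in O$. Its initial bundle leads to $\G^*$ through $q\le r$ compressions. Let $\tau_j=\tau^*Q^{q-j}$, so that $\tau_0\le\tau^*k/d$. By~\eqref{eq:small}, Lemma~\ref{lm:reduce}(ii) applies to the $j$-th of these compressions at price $\tau_j$. Let $S_j$ be the set it gives, with $S_q=T^*$. The set $S_{j-1}$ is empty or is an active input set of the $j$-th compression, so Lemma~\ref{lm:chain} applies.

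We now sum over $O$, using $f(T^*)<\tau^*/2$, $|O|\le k$, and $c(O)\le d$:
\[
\OPT\le f(T^*)+\sum_{o\in O}\Delta_f(o|T^*)
\le\frac{\tau^*}{2}+\frac{2}{Q-1}\Big(\frac{k\tau^*}{2}+2k\tau^*\Big)
=\frac{\tau^*}{2}+\frac{5k\tau^*}{Q-1}.
\]
As $Q-1\ge Q/2>x/4$ and $\tau^*\le4z$, we get $\OPT\le(2+80k/x)z\le82(k/x)z$.
\end{proof}

\textbf{The Complexity of \KM.}
In one scan, $T$ takes at most $k+1$ values, and each input element needs one test per value. Compressing $B$ bundles thus takes $O(Bk^3|\Phi|^2)$ evaluations of $f$. Each compression lowers the number of bundles by $B-1$. Hence any merge tree needs $O(k^3\log^2(k\theta))$ evaluations per element, amortized. A query needs $O(rn^{1/r}k^3\log^2(k\theta))$ evaluations.

\section{The Lower Bounds}\label{sec:lower}

In this section, we show that \KM is nearly optimal. Section~\ref{subsec:ladder} constructs two random instances, one with a large optimum and one with a small optimum. Section~\ref{subsec:lower} proves that small summaries cannot tell them apart and derives the bounds. Section~\ref{subsec:discussion} treats related models.

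\subsection{The Ladder Construction}\label{subsec:ladder}

\textbf{Plain and Planted Instances.}
An instance has $b$ \emph{branches}. Each branch is a complete $B$-ary tree with its root on level $h$ and its leaves on level $0$. Every node receives a \emph{state}, and the state of a leaf determines an element. The stream lists the leaves from left to right, one branch after another.

We start from jointly distributed finite random variables $X=(X_{i,j})$, where $1\le i\le b$ and $0\le j\le h$. Consider a node of branch $i$ on level $j\ge1$ with state $x$. A \emph{typical child} of this node receives a fresh sample from the conditional law of $X_{i,j-1}$ given $X_{i,j}=x$. In both instances below, we draw $X$ and give the root of branch $i$ the state $X_{i,h}$.
\begin{itemize}
\item In the \emph{plain instance}, all children are typical.
\item In the \emph{planted instance}, each branch $i$ has an independent, uniformly random path from its root to a leaf. The node of the path on level $j$ has the state $X_{i,j}$, and all other children are typical. The leaf of the path is the \emph{planted element} of the branch.
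\end{itemize}
Each single step of a planted path has the law of a typical step. However, $X_{i,h},\ldots,X_{i,0}$ need not be a Markov chain. Its steps can be coordinated with each other and with the other branches.

\textbf{The Ladder.}
We now choose $X$. The parameters are an integer $\ell\in[1,h]$ and a real $Q>1$. Let $P=h+1-\ell$. Each of the $m$ items independently receives a \emph{type}, with probability proportional to the following weights.
\begin{itemize}
\item For each \emph{rung} $x\in\{0,\ldots,\ell-1\}$, there is a \emph{common} type $x$ of weight $(Q-1)/P$.
\item For each branch $i$ and \emph{wave} $w\in\{0,\ldots,P-1\}$, there is a \emph{private} type $(i,w)$ of weight $1/P$.
\end{itemize}
The private types of one branch have total weight $1$, and all types together have weight $M=b+\ell(Q-1)/P$. The state $X_{i,j}$ lists a \emph{height} for every item:
\[
\text{height}=
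\begin{cases}
x&\text{for an item of common type }x,\\
\min\{\ell,\ h-j-w\}&\text{for an item of private type }(i,w),\\
\bot&\text{for an item private to another branch.}
\end{cases}
\]
The element of a leaf is the set of items at height $\ell$. Since $h-w\ge\ell$ for every wave, the planted element of branch $i$ consists of exactly the items private to $i$.

Along a planted path, the private items climb the ladder in waves, one rung per level, while the common items stand still. A state shows the heights but not the types. So in a typical child, each item on a rung with a wave climbs only with probability $1/Q$, and a private item rarely reaches the top.

For example, take $\ell=h$. The common items have weight only $h(Q-1)$, yet a leaf of the plain instance contains a given private item with probability at most $Q^{-h}$. In Example~\ref{ex:one}, the same probability would require common weight $Q^h-1$.

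\subsection{Theoretical Analysis}\label{subsec:lower}

Lemma~\ref{lm:hybrid} shows, for any choice of $X$, that a small scheme cannot separate the two instances. Lemma~\ref{lm:gap} computes the gap between them for the ladder. Theorems~\ref{thm:card} and~\ref{thm:knap} then choose the parameters. Define
\[
s_h=\frac{n^{1/h}}{400\,k^3h^2}.
\]
Given $b\le k$ and $1\le s\le s_h$, let $B$ be a power of two in $[100k^2h^2s,\,200k^2h^2s]$. Then $2bB^h\le n$. We append empty sets until the stream length is a power of two, which is at most $n$. We merge along the complete binary tree over the arrival order and query with $y=1$. Every node of a branch then corresponds to a node of the merge tree.

\begin{lemma}\label{lm:hybrid}
Let $b\le k$ and $1\le s\le s_h$. Suppose that the planted instance has $\OPT\ge\alpha$ with probability at least $0.9$, and that the plain instance has $\OPT\le\beta$ with probability at least $0.9$. Then every scheme of at most $s$ bits has factor $\rho\ge\alpha/\beta$.
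\end{lemma}
\begin{proof}
Let $Z$ be the number of items covered by the output. We first show that the laws of $Z$ in the two instances have total variation distance at most $0.1$.

Say that a branch is \emph{planted down to level $j$} if its path is used only on levels $h,\ldots,j$ and all children below are typical. Level $0$ gives the planted branch, and level $h$ gives the plain branch. We pass from the planted to the plain instance in $bh$ steps. In one step, a branch $i$ that is planted down to level $j-1$ becomes planted down to level $j$, and the other branches keep their form.

Consider one step. Let $u$ be the node of the path on level $j$, let $Y_1,\ldots,Y_B$ be the states of its children, and let $\sigma$ be the summary of the leaves below $u$. We condition throughout on the random bits of the scheme, the position of $u$, and $X_{i,j}$.

Before the step, $Y_a=X_{i,j-1}$ for a uniformly random index $a$, and the other states are fresh samples. After the step, all of them are fresh samples. In both cases, $Y_1,\ldots,Y_B$ are independent with the law of a typical child, they are independent of $a$, and all their descendants are typical. So $(\sigma,Y_1,\ldots,Y_B)$ has the same law in both cases and is independent of $a$.

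The data outside $u$ is generated from $X$ by the same rule in both cases. Given $X_{i,j-1}$, it is independent of $\sigma$. The output depends on the data below $u$ only through $\sigma$. Hence $Z$ is the same randomized function of the pair $(\sigma,X_{i,j-1})$ in both cases. Before the step, this pair is distributed as $(\sigma,Y_a)$. After the step, it has the same marginals and independent components.

Since the $Y_{a'}$ are independent, mutual information (in nats) satisfies
\[
\sum_{a'=1}^{B}I(\sigma;Y_{a'})\le I(\sigma;Y_1,\ldots,Y_B)\le H(\sigma)\le(s+1)\ln2\le2s.
\]
By Pinsker's inequality, $(\sigma,Y_{a'})$ is within distance $\sqrt{I(\sigma;Y_{a'})/2}$ of the product of its marginals. Averaging over $a'$ and using concavity, the step changes the law of $Z$ by at most $\sqrt{s/B}\le1/(10kh)$. The $bh$ steps together change it by at most $0.1$.

On every fixed input, $\OPT/\rho\le Z\le\OPT$ with probability at least $2/3$. Suppose $\rho<\alpha/\beta$. Then $Z>\beta$ with probability at least $0.9\cdot\frac23=0.6$ in the planted instance, and with probability at most $0.4$ in the plain instance. This is a contradiction.
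\end{proof}

We use the Chernoff bounds in the following form, for $0<\eta<1$. A sum of independent indicators with mean at most $\mu$ exceeds $(1+\eta)\mu$ with probability at most $e^{-\eta^2\mu/3}$. If its mean is at least $\mu$, it is below $(1-\eta)\mu$ with probability at most $e^{-\eta^2\mu/2}$. We also use Hoeffding's bound $\Pr[\Bin(N,\frac12)\ge N/2+z]\le e^{-2z^2/N}$.

\begin{lemma}\label{lm:gap}
Let $\kappa\ge1$ be an integer, let $0<\eta<1$, and let $\lambda\ge1$ satisfy
\begin{equation}\label{eq:lambda}
\lambda\ge\frac{\ell(Q-1)}{P}+\kappa\cdot\Pr\big[\Bin(h,1/Q)\ge\ell\big].
\end{equation}
Take $m=\lceil3M\eta^{-2}(\kappa\ln n+3)\rceil$ items and let $\mu=m/M$. With probability at least $0.95$, the $b$ planted elements cover at least $(1-\eta)b\mu$ items. With probability at least $0.95$, every collection of at most $\kappa$ elements of the plain instance covers at most $(1+\eta)\lambda\mu$ items.
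\end{lemma}
\begin{proof}
The planted elements cover exactly the private items. Their number is binomial with mean $b\mu$, and $\eta^2b\mu/2\ge3$. Since $e^{-3}<0.05$, the first claim follows.

The types are independent, and the heights of an item depend only on its own type. Hence, in a typical child, the items move independently. An item at height $\bot$ or $\ell$ stays there, and an item at a negative height climbs by one. Now take a height $x\in\{0,\ldots,\ell-1\}$ on level $j$ of branch $i$. It is held by the common type $x$, and also by the private type $(i,h-j-x)$ if that type exists. Their weights are in the ratio $(Q-1):1$, and only the private type climbs. So an item at this height climbs by one with probability $1/Q$ or $0$, and otherwise stays.

An item private to branch $i$ has height at most $0$ at the root of that branch. To belong to a given leaf, it must succeed in $\ell$ of at most $h$ trials, each with conditional probability at most $1/Q$. This has probability at most $p=\Pr[\Bin(h,1/Q)\ge\ell]$. The item belongs to no leaf of another branch.

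Fix $\kappa$ leaves. A covered item is either common, or private to the branch of a leaf that contains it. Thus each item is covered with probability at most $\big(\ell(Q-1)/P+\kappa p\big)/M\le\lambda/M$, independently of the other items. The coverage exceeds $(1+\eta)\lambda\mu$ with probability at most $e^{-\eta^2\mu/3}\le e^{-3}n^{-\kappa}$. A union bound over at most $n^\kappa$ tuples of leaves proves the second claim.
\end{proof}

\begin{theorem}\label{thm:card}
Consider a randomized scheme for $n$ elements, with factor $\rho$ and size $s\ge1$ bits, for maximum coverage under the cardinality constraint with budget $k$.
\begin{enumerate}
\item[(a)] For every integer $r\ge2$, if $s\le s_{r-1}$, then $\rho\ge k^{1-1/r}/(3r)$.
\item[(b)] For every $\varepsilon\in(0,1)$, there is $h=O(\varepsilon^{-2}\log(k/\varepsilon))$ such that $s\le s_h$ implies $\rho>(1-\varepsilon)k$.
\item[(c)] For every $g\in[2,k]$, there is $h=O(\log k/\log g)$ such that $s\le s_h$ implies $\rho>k/g$.
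\end{enumerate}
A universe of $O(k^2\log n)$ items suffices in (a) and (c), and one of $O(\varepsilon^{-2}k^2\log n)$ items suffices in (b).
\end{theorem}
\begin{proof}
Take $b=\kappa=k$. The planted elements form a feasible set, so Lemmas~\ref{lm:hybrid} and~\ref{lm:gap} give
\begin{equation}\label{eq:rho}
\rho\ge\frac{1-\eta}{1+\eta}\cdot\frac{k}{\lambda}\qquad\text{whenever }s\le s_h.
\end{equation}
This is trivial if $\lambda>k$. Otherwise $M\le2k$, which gives the stated universe sizes.

\textbf{Part (a).} Take $\ell=h=r-1$, so that $P=1$. Take $Q=k^{1/r}$ and $\eta=1/2$. The right side of~\eqref{eq:lambda} is $(r-1)(Q-1)+kQ^{-(r-1)}\le rQ$. We apply~\eqref{eq:rho} with $\lambda=rQ$.

\textbf{Part (b).} Let $a=\lceil5/\varepsilon\rceil$ and $z=\lceil a\ln(ak)\rceil$. Take $Q=2$, $h=2az$, $\ell=(a+1)z$, and $\eta=1/a$. Then $\ell/P\le(a+1)/(a-1)$, and Hoeffding's bound gives $\Pr[\Bin(h,\frac12)\ge\ell]\le e^{-z/a}\le1/(ak)$. So $\lambda=(a+2)/(a-1)$ satisfies~\eqref{eq:lambda}, and
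\[
\rho\ge\frac{a-1}{a+1}\cdot\frac{a-1}{a+2}\cdot k>\Big(1-\frac5a\Big)k\ge(1-\varepsilon)k.
\]

\textbf{Part (c).} If $g<64$, we use (b) with $\varepsilon=1/2$. Otherwise take $Q=g/4$, $\ell=\lceil\ln k/\ln(g/16)\rceil$, $h=2\ell-1$, and $\eta=1/2$. Since $g/16\ge g^{1/3}$ and $g\le k$, we have $h=O(\log k/\log g)$. Here $P=\ell$, and
\[
\Pr[\Bin(h,1/Q)\ge\ell]\le\binom{2\ell-1}{\ell}Q^{-\ell}\le(16/g)^\ell\le1/k.
\]
So $\lambda=Q$ satisfies~\eqref{eq:lambda}, and $\rho\ge4k/(3g)>k/g$.
\end{proof}

Next, we show that the factor $d^{1/r}$ in Theorem~\ref{thm:upper} is also needed, up to a logarithm. We conceal the costs of the planted elements as well. The planted elements will spread their costs over many knapsacks, while the elements of the plain instance all compete for the same ones.

\begin{theorem}\label{thm:knap}
Let $1\le d\le k$ and let $r\ge2$ be an integer. Consider a randomized scheme for $n$ elements, of size $1\le s\le s_{r-1}$ bits, for maximum coverage under $d$ knapsacks with costs in $[1/k,1]$. Already on a universe of $O(k^2\log n)$ items, its factor satisfies
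\[
\rho\ge\frac{k^{1-1/r}}{192\,r}\Big(\frac{d}{\ln(40n)}\Big)^{1/r}.
\]
\end{theorem}
\begin{proof}
Let $\Lambda=\ln(40n)$. If $d<32\Lambda$, the claim follows from Theorem~\ref{thm:card}(a), using $d$ identical knapsacks. Otherwise let $J=\lfloor d/(32\Lambda)\rfloor$, $K=\lfloor k/(2J)\rfloor$, and $b=JK$. Then $J\ge d/(64\Lambda)$ and $k/4\le b\le k/2$. We divide the branches into groups $1,\ldots,J$ of $K$ branches each.

Each knapsack receives a uniformly random class in $\{0,1,\ldots,J\}$, independently of everything else. We extend the states of a branch in group $e$ as follows. On levels $j\ge1$, the state lists the knapsacks whose class is in $\{0,e\}$, without saying which class it is. On level $0$, it lists the knapsacks of class $e$. A leaf is \emph{heavy} in the knapsacks that its state lists. Its cost is $\frac1k+\frac1{2K}$ in these knapsacks and $\frac1k$ in all others. The extension is independent of the items, so Lemma~\ref{lm:gap} still holds.

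In any knapsack, at most $K$ planted elements are heavy. The planted elements therefore have total cost at most $b/k+K/(2K)\le1$ in each knapsack, and they form a feasible set.

Now consider the plain instance. The number $N$ of knapsacks of class $0$ is binomial with mean $d/(J+1)\ge16\Lambda$. So $N\ge8\Lambda$, except with probability at most $e^{-2\Lambda}\le1/40$. Given the classes, a leaf is heavy in each of these $N$ knapsacks independently with probability $1/2$. If $N\ge8\Lambda$, it is heavy in fewer than $N/4$ of them with probability at most $e^{-N/8}\le1/(40n)$. Hence, with probability at least $0.95$, every leaf of every branch has total cost at least $N/(8K)$ in the knapsacks of class $0$. Their total budget is $N$, so a feasible set then contains at most $8K$ such leaves.

We apply Lemma~\ref{lm:gap} with $\kappa=8K$, $\ell=h=r-1$, $Q=\kappa^{1/r}$, $\lambda=rQ$, and $\eta=1/2$. Lemma~\ref{lm:hybrid} then gives $\rho\ge b/(3r\kappa^{1/r})$. This is trivial if $\lambda>b$, and otherwise $m=O(k^2\log n)$. Finally, $\kappa\le4k/J\le256k\Lambda/d$ and $256^{1/r}\le16$. Together with $b\ge k/4$, this proves the claim.
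\end{proof}

For fixed $\varepsilon$, an element of any of these instances can be written in $\poly(k,\log n)$ bits. So sizes in elements and in bits agree up to that factor, and we can combine the upper and lower bounds.

\begin{corollary}\label{cor:main}
Consider mergeable summaries for monotone SMDK over windows of size $W$, with costs in $[1/k,1]$ and $\theta\le\poly(W)$.
\begin{enumerate}
\item Fix an integer $r\ge2$ and $\delta\in(\frac1r,\frac1{r-1})$, and let $d\le k\le W^{o(1)}$. The best factor at size $W^\delta$ is $O(k^{1-1/r}d^{1/r})$ and $\Omega(k^{1-1/r}\max\{1,d/\log W\}^{1/r})$. For fixed $d$, it is $\Theta(k^{1-1/r})$.
\item Let $d=1$ and $2\le g\le k$. The least size for factor $k/g$ is $W^{\Theta(\log g/\log k)}$, up to $\poly(k,\log W)$ factors.
\item For fixed $k$ and $d$, the infimum of the constant factors achievable at size $W^{o(1)}$ is exactly $k$.
\end{enumerate}
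\end{corollary}
\begin{proof}
Part 1 follows from Theorems~\ref{thm:upper}, \ref{thm:card}(a), and~\ref{thm:knap}.

In part 2, the lower bound is Theorem~\ref{thm:card}(c). If $82g\le k$, the upper bound is Theorem~\ref{thm:upper} with $r=\lfloor\ln k/\ln(82g)\rfloor$. Otherwise $\log g/\log k=\Theta(1)$, and we store everything and solve the problem exactly.

In part 3, the lower bound is Theorem~\ref{thm:card}(b). For the upper bound, we keep the newest element in each utility range $[(1+\varepsilon)^i,(1+\varepsilon)^{i+1})$ and return the best active one. This scheme is mergeable, has factor $(1+\varepsilon)k$, and stores $O(\varepsilon^{-1}\log W)$ elements.
\end{proof}

\subsection{Discussion}\label{subsec:discussion}

\textbf{Estimation and Linear Sketches.}
Lemma~\ref{lm:hybrid} uses only the number $Z$. Thus Theorems~\ref{thm:card} and~\ref{thm:knap} also hold for schemes that merely estimate $\OPT$ within a factor $\rho$. A linear sketch of the multiplicity vector of the input elements is merged by addition, so the theorems apply to such sketches too.

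\textbf{Trees of Bounded Depth.}
Suppose that data moves up a tree of arbitrary fan-in, and that each element passes through at most $h$ summarizing nodes before the root. Let every node apply \KR to all that it receives. The proof of Theorem~\ref{thm:upper} gives factor $O(k^{h/(h+1)}d^{1/(h+1)})$ with messages of $O(k^2\log(k\theta))$ elements. Conversely, Lemma~\ref{lm:hybrid} limits the size only at the nodes on levels $1,\ldots,h$ of the branches. So, for fixed $h$ and $d$, this factor is optimal up to a constant among schemes whose messages have at most $s_h$ bits.

\textbf{Order-Independent Algorithms.}
The \textsc{KnapWindow} framework of~\cite{WLT17} relies on an append-only algorithm whose \emph{guarantee} holds for every arrival order. One may ask for an algorithm whose \emph{output distribution} is the same for every order. Theorems~\ref{thm:card} and~\ref{thm:knap} hold for all such one-pass algorithms with $s$ bits of memory. Indeed, in each step of the proof of Lemma~\ref{lm:hybrid}, we may move the leaves below $u$ to the front of the stream without changing the law of $Z$. We then let $\sigma$ be the memory after these leaves, and the rest of the proof is unchanged.

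\section{Related Work}\label{sec:related}

\begin{table}[t]
\centering
\footnotesize
\setlength{\tabcolsep}{3pt}
\caption{A comparison of approximation factors. Sizes omit factors polynomial in $k$, $\log d$, $\log W$, and $\log\theta$, and $r$ and $\varepsilon$ are fixed. The results of this paper are marked by $^*$.}\label{tbl:compare}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Result}&\textbf{Model}&\textbf{Constraint}&\textbf{Size}&\textbf{Factor}\\\hline
Badanidiyuru et al.~\cite{BMKK14}&append-only&cardinality&$1$&$2+\varepsilon$\\\hline
Hajiaghayi et al.~\cite{HMM26}&append-only&$1$-knapsack&$1$&$2+\varepsilon$\\\hline
Epasto et al.~\cite{ELVZ17}&sequential window&cardinality&$1$&$3+\varepsilon$\\\hline
Wang et al.~\cite{WLT17}&sequential window&$d$-knapsack&$1$&$O(d)$\\\hline
\cite{IMMM14,AK18}&one round of merging&cardinality&$1$&$\tilde\Omega(\sqrt{k})$\\\hline\hline
\textbf{Theorem~\ref{thm:upper}}$^*$&mergeable&$d$-knapsack&$W^{1/r}$&$O(k^{1-1/r}d^{1/r})$\\\hline
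\textbf{Theorem~\ref{thm:card}(a)}$^*$&mergeable&cardinality&$W^{1/(r-1)}$&$\Omega(k^{1-1/r})$\\\hline
\textbf{Theorem~\ref{thm:card}(b)}$^*$&mergeable&cardinality, fixed $k$&$W^{o(1)}$&$>(1-\varepsilon)k$\\\hline
\textbf{Theorem~\ref{thm:knap}}$^*$&mergeable&$d$-knapsack, $d\le k$&$W^{1/(r-1)}$&$\Omega(k^{1-1/r}(d/\log W)^{1/r})$\\\hline
\end{tabular}
\end{table}

\textbf{Submodular maximization in streams} is well understood in the append-only model. Threshold algorithms achieve factor $2+\varepsilon$ under a cardinality constraint~\cite{BMKK14}, and this is optimal in small memory~\cite{FNSZ23}. Hajiaghayi et al.~\cite{HMM26} recently obtained the same factor for one knapsack. In the sliding window model~\cite{DGIM02}, Chen et al.~\cite{CNZ16}, Epasto et al.~\cite{ELVZ17}, and Wang et al.~\cite{WLT17} adapt the checkpoints of smooth histograms~\cite{BO07}. All of these algorithms judge a new element against a solution built from earlier data. Our results show how much is lost when parts of the data must be summarized separately.

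\textbf{Mergeable summaries} were formalized by Agarwal et al.~\cite{ACHPWY13}. Feldman et al.~\cite{FMSSS10} showed that deterministic streaming algorithms for total symmetric functions can be simulated by merging, and that such a simulation can fail when several outputs are allowed. Maximum coverage is a natural problem for which it fails by the widest possible margin.

The closest earlier work concerns one round of merging. Indyk et al.~\cite{IMMM14} proved a lower bound of about $\sqrt{k}$ for composable core-sets. Assadi and Khanna~\cite{AK18} proved such a bound for arbitrary messages, as part of a trade-off for interactive protocols in which more rounds help. Hiding a good set among random decoys comes from this line of work, and each single step in Lemma~\ref{lm:hybrid} is the standard information argument for indexing. What we add are the coordinated paths, the ladder, and the matching algorithm.

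If the data is partitioned at random, one round of merging achieves a constant factor~\cite{BENW15,MZ15}. Lucic et al.~\cite{LBZK16} use several rounds, with a fresh random partition in each. These results do not apply when the partition is dictated by time or location. Table~\ref{tbl:compare} compares the worst-case bounds.

\section{Conclusion}\label{sec:conclusion}

In this paper, we studied mergeable summaries for monotone SMDK over sliding windows, with all costs at least $1/k$. We proposed \KM, which has factor $O(k^{1-1/r}d^{1/r})$ at size about $W^{1/r}$. We then showed, for fixed $r\ge2$ and $d\le k$, that this factor is nearly optimal up to size $W^{1/(r-1)}/\poly(k)$. For fixed $k$, no summary of size $W^{o(1)}$ beats the trivial factor $k$ by a constant margin. Two gaps remain between our upper and lower bounds on the factor: $O(r)$ when $r$ grows, and $O(\log^{1/r}W)$ when $d$ grows.

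\end{document}
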